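# Estimating a Stationary Covariance Matrix without the Ordering of Its Variables

Claude

*Autonomous unpublished manuscript*

In their discussion of Cai and Zhou (2012), Xue and Zou (2012) brought geometric decay into the minimax theory of large covariance matrices. They found a logarithmic gap between banding, which needs the ordering of the variables, and thresholding, which does not, and they asked how to combine the two. We determine how far this can be done for stationary Gaussian data, such as their autoregressive examples, when $\log p\ll n<p$. The gap can be closed completely for Toeplitz matrices that decay geometrically with the lag. If only the sorted entries decay geometrically, it can still be closed for circulant matrices, and under any transitive symmetry, but an example shows that for Toeplitz matrices its order cannot be reduced. Our estimators use exhaustive search, so the results concern statistical limits and not computation.

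## 1. Stationary Geometric Decay Spaces

We observe $n$ independent $N_p(0,\Sigma)$ vectors, where $n<p$ and $n/\log p$ is sufficiently large. Write $\|\cdot\|_w$ for the matrix $\ell_w$ operator norm, and $\sigma_{[k]j}$ for the off-diagonal entry of column $j$ with the $k$th largest magnitude. For fixed $\rho,M>0$ and $0<\eta<1$, the geometric decay spaces are

$$\mathcal A_\eta=\{\Sigma: |\sigma_{ij}|\le M\eta^{|i-j|}\text{ for } i\ne j,\ \max_i\sigma_{ii}\le\rho\},$$

$$\mathcal B_\eta=\{\Sigma: |\sigma_{[k]j}|\le M\eta^{k}\text{ for all } k,j,\ \max_i\sigma_{ii}\le\rho\}.$$

Let $\mathfrak R(\mathcal F)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal F}\mathrm E\|\hat\Sigma-\Sigma\|_1^2$. Theorem 1 of Xue and Zou (2012) states that

$$\mathfrak R(\mathcal A_\eta)\asymp\frac{\log p}{n}\log\Big(\frac n{\log p}\Big),\qquad \mathfrak R(\mathcal B_\eta)\asymp\frac{\log p}{n}\log^2\Big(\frac n{\log p}\Big).\tag{1.1}$$

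Banding attains the first rate and thresholding attains the second.

Let $\Pi(\mathcal F)$ consist of the members of $\mathcal F$ with their variables relabeled in all possible ways. By convexity, averaging an estimator over relabelings, and over any randomization it uses, does not increase its maximum risk over $\Pi(\mathcal F)$. Hence $\mathfrak R(\Pi(\mathcal F))$ is the best maximum risk that a permutation-invariant estimator can have over $\mathcal F$.

We consider two forms of stationarity. The first is the set $\mathcal T$ of Toeplitz matrices, $\sigma_{ij}=t_{|i-j|}$. The second is the set $\mathcal S$ of *homogeneous* matrices: those symmetric matrices for which the group

$$\{g:\ \sigma_{g(i)g(j)}=\sigma_{ij}\text{ for all }i,j\}$$

of permutations acts transitively on $\{1,\dots,p\}$. This group is not known. The set $\mathcal S$ contains every relabeled circulant matrix and every relabeled covariance matrix of a stationary field on a finite group.

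**Theorem 1.** *Permutation-invariant estimators attain the banding rate over $\mathcal A_\eta\cap\mathcal T$ and over $\mathcal B_\eta\cap\mathcal S$, and can do no better:*

$$\mathfrak R\big(\Pi(\mathcal A_\eta\cap\mathcal T)\big)\asymp\mathfrak R(\mathcal B_\eta\cap\mathcal S)\asymp\frac{\log p}{n}\log\Big(\frac n{\log p}\Big).\tag{1.2}$$

*They cannot improve on the thresholding rate over $\mathcal B_\eta\cap\mathcal T$ or over $\mathcal A_\eta$:*

$$\mathfrak R\big(\Pi(\mathcal B_\eta\cap\mathcal T)\big)\asymp\mathfrak R\big(\Pi(\mathcal A_\eta)\big)\asymp\frac{\log p}{n}\log^2\Big(\frac n{\log p}\Big).\tag{1.3}$$

The rate for $\Pi(\mathcal A_\eta)$ is implicit in the proof of Xue and Zou, and is included for comparison. Over $\mathcal A_\eta$, therefore, knowing that the variables are stationary in some unknown order is worth exactly as much as knowing their order.

The lower bound for $\mathcal B_\eta\cap\mathcal S$ uses only relabeled circulants. So the Toeplitz and circulant members of $\mathcal B_\eta$ have different minimax rates once the labels are lost. The example that separates them has equal covariances at the lags

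$$p+1-2,\quad p+1-4,\quad\dots,\quad p+1-2^k,\tag{1.4}$$

and none at other positive lags. Its first variable has $k$ neighbors, yet any $r$ variables span at most $r$ edges, which makes the pattern undetectable. The construction needs $2^k\ll p$. Geometric decay is fast enough to leave room for it.

Earlier work obtains much faster rates when the symmetry is known; see Cai, Ren and Zhou (2013) for Toeplitz matrices and Shah and Chandrasekaran (2012) for a given group. Wagaman and Levina (2009) proposed estimating an ordering and then banding. The closest minimax results are in seriation, where entries are assumed to decrease away from the diagonal. They concern a Frobenius-type loss (Berenfeld, Carpentier and Verzelen (2024)) or recovery of the ordering under separation conditions (Issartel, Giraud and Verzelen (2024)). We assume neither monotonicity nor separation, and the $\ell_1$ loss requires every column to be accurate. We know of no earlier bound for the spaces in (1.2) that improves on thresholding.

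## 2. Beyond Geometric Decay

The upper bounds in (1.2) come from two general results. In both, $C$ is an absolute constant and the estimator is positive semidefinite.

**Theorem 2.** *Let $\Lambda>0$, let $k\ge1$ be an integer, put $\epsilon^2=(k+\log p)/n$, and assume $k\epsilon^2\le1$. There is an estimator, depending on $k$ and $\Lambda$, such that*

$$\mathrm E\|\hat\Sigma-\Sigma\|_1^2\le C\Lambda^2\,\frac{k^2+k\log p}{n}$$

*whenever $\Sigma$ is a relabeling of a Toeplitz matrix $(t_{|i-j|})$ with*

$$\|\Sigma\|_2\le\Lambda,\qquad \sum_{h>k}t_h^2\le\Lambda^2\epsilon^2,\qquad\sum_{h>k}|t_h|\le\Lambda\sqrt k\,\epsilon .$$

**Theorem 3.** *There is an estimator, depending only on $\Lambda$, such that for every covariance matrix $\Sigma\in\mathcal S$ with $\|\Sigma\|_2\le\Lambda$,*

$$\mathrm E\max_j\sum_i(\hat\sigma_{ij}-\sigma_{ij})^2\le C\Lambda^2\frac{\log p}{n},\tag{2.1}$$

$$\mathrm E\|\hat\Sigma-\Sigma\|_1^2\le C\min_{k\ge1}\Big\{\Lambda^2\frac{k\log p}{n}+\Big(\sum_{l>k}|\sigma_{[l]1}|\Big)^2\Big\}.\tag{2.2}$$

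No sparsity is assumed in (2.1). Every whole column is estimated at the rate usually associated with the worst single entry of the sample covariance matrix. By (2.2), the same estimator adapts to the decay of the entries.

The reason is as follows. Least squares estimates most columns well, so by symmetry it estimates any given column well with constant probability. To reach all columns one could split the sample into $\log p$ groups, but that would cost a factor $\log p$ and cancel the gain in (1.2). We instead add fresh noise to the same data many times. This produces a short list containing a good version of every column. Toeplitz matrices need a further argument, because the variables near the two ends are not equivalent to the others.

For slower decay the gain over thresholding can be polynomial. Let $\mathcal H_\alpha$, $\alpha>0$, be defined as $\mathcal A_\eta$ with the bound $M|i-j|^{-\alpha-1}$. For $0<q<1$, let $\mathcal G_q$ be the weak $\ell_q$ ball given by $|\sigma_{[k]j}|^q\le c_{n,p}/k$ and $\max_i\sigma_{ii}\le\rho$. For $q=0$, the first condition means at most $c_{n,p}$ nonzero off-diagonal entries per column.

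**Corollary 1.** *(a) Fix $0\le q<1$ and $0<\beta<1$. Put $k_*=c_{n,p}^{2/(2-q)}(n/\log p)^{q/(2-q)}$, and assume $2\le k_*\le\min(p^\beta,n/\log p)$. Then*

$$\mathfrak R\big(\mathcal G_q\cap\mathcal S\cap\{\|\Sigma\|_2\le2\rho\}\big)\asymp c_{n,p}^{2/(2-q)}\Big(\frac{\log p}{n}\Big)^{(2-2q)/(2-q)}.\tag{2.3}$$

*(b) For fixed $\alpha>0$,*

$$\Big(\frac{\log p}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\lesssim\mathfrak R\big(\Pi(\mathcal H_\alpha\cap\mathcal T)\big)\lesssim n^{-\frac{\alpha}{\alpha+1}}+\Big(\frac{\log p}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}.\tag{2.4}$$

The rate of Cai and Zhou (2012) over $\mathcal G_q$ is $c_{n,p}^2(\log p/n)^{1-q}$. With $s$ nonzero entries per column, an unknown transitive symmetry thus lowers $s^2\log p/n$ to $s\log p/n$.

The upper bound in (2.4) is their minimax rate over $\mathcal H_\alpha$ with the ordering known. The two sides of (2.4) agree when $\log p\ge n^{1/(2\alpha+2)}$. We have not determined the rate for smaller $p$.

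The proofs also show that (1.2) and (2.3) hold under each of the norms $\|\cdot\|_w$, $1\le w\le\infty$, considered by Sun and Zhang (2012).

## 3. Is Double Thresholding Enough?

The double thresholding rule of Xue and Zou (2012) first selects diagonals and then selects entries within them. Let $(\sigma^*_{ij})$ be the sample covariance matrix, computed with the known zero mean. For $D\subset\{0,\dots,p-1\}$ and $\lambda\ge0$, define $\hat\Sigma^{D,\lambda}$ by

$$\hat\sigma_{ij}^{D,\lambda}=\sigma^*_{ij}\cdot I(|i-j|\in D)\cdot I(|\sigma^*_{ij}|\ge\lambda).$$

Banding and simple, block and double thresholding all have this form. None of them attains (1.2), even when tuned by an oracle who sees both the data and $\Sigma$.

**Theorem 4.** *Each of the two spaces in (1.2) contains a matrix $\Sigma$ for which*

$$\mathrm E\inf_{D,\lambda}\|\hat\Sigma^{D,\lambda}-\Sigma\|_1^2\gtrsim\frac{\log p}{n}\log^2\Big(\frac n{\log p}\Big).$$

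## Appendix

We prove the upper bounds first. The letters $c,C$ denote positive constants that may change between occurrences, and $C_1,C_2$ are sufficiently large absolute constants.

Let $S$ be the sample covariance matrix of between $n/3$ and $n$ observations from $N_p(0,\Gamma)$, where $\|\Gamma\|_2\le2$. By the Hanson–Wright inequality (Rudelson and Vershynin (2013)), for a fixed matrix $B$ we have, with probability at least $1-2e^{-x}$,

$$|\langle S-\Gamma,B\rangle|\le C\big(\|B\|_F\sqrt{x/n}+\|B\|_2\,x/n\big).\tag{A.1}$$

For a fixed set $F$ of $d$ entries, a $1/2$-net of size $5^d$ then gives, with the same probability,

$$\|(S-\Gamma)_F\|_F\le C\big(\sqrt{(d+x)/n}+(d+x)/n\big).\tag{A.2}$$

For Theorems 2 and 3 we rescale so that $\Lambda=1$. Let $X$ be the data matrix of the first $\lfloor n/2\rfloor$ observations, and let $S$ now be the sample covariance matrix of the others. A *run* is a randomized procedure applied to $X+Z$, where $Z$ is a fresh matrix of independent standard normal variables. We write $S'=(s'_{uv})$ for the sample covariance matrix of $X+Z$, which estimates $\Sigma+I_p$. *Success* of a run is any specified property of its output, and may depend on $\Sigma$.

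The next lemma is a form of the reverse hypercontractivity of Borell (1982). Its use to pass from a small success probability to a reliable list follows the blowing-up method of Ahlswede, Gács and Körner (1976).

**Lemma 1.** *Suppose $\|\Sigma\|_2\le1$ and a run succeeds with unconditional probability at least $\theta$. For $0<\delta<1$, perform at least $(2/\theta)^6\delta^{-5}$ conditionally independent runs on the same $X$. With probability at least $1-2\delta$, one of them succeeds.*

**Proof.** Let $f(x)$ be the success probability given $X=x$. The likelihood ratio of $y+Z$ with respect to $x+Z$ has second moment $\exp(\|x-y\|_F^2)$. By the Cauchy–Schwarz inequality,

$$f(y)^2\le f(x)\exp(\|x-y\|_F^2).$$

Let $d$ be the Frobenius distance from $X$ to the set $\{f\ge\theta/2\}$. Then $\Pr(d=0)\ge\theta/2$, and $d$ is a $1$-Lipschitz function of a standard normal matrix. Gaussian concentration gives $\mathrm Ed\le\sqrt{2\log(2/\theta)}$. It then gives $d^2\le4\log(2/\theta)+4\log(1/\delta)$ with probability at least $1-\delta$. On that event $f(X)\ge(\theta/2)^6\delta^4$, so all runs fail with conditional probability at most $e^{-1/\delta}\le\delta$. ∎

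**Proof of Theorem 2.** Since $k\le\sqrt n<\sqrt p$, we may assume $p\ge6k$. Intervals below are intervals of integers.

*Step 1: one run.* Form a set $V$ by retaining each variable independently with probability $1/2$, as in the random separation method of Cai, Chan and Chan (2006). Given a bijection $\phi:V\to\{1,\dots,|V|\}$, call $u,v\in V$ *separated* if $|\phi(u)-\phi(v)|>k$. Choose $\phi$ uniformly among the minimizers of

$$\Psi(\phi)=\max_{R\subset V,\ 1\le|R|\le5k}\ \frac1{|R|}\sum_{u,v\in R}(s'_{uv})^2\,I(u,v\text{ separated}).$$

The run outputs all subsets of the windows

$$W(v)=\{u\in V:|\phi(u)-\phi(v)|\le2k\},\qquad v\in V,$$

which is at most $p2^{4k+1}$ sets. It uses only the variables in $V$ and treats their labels symmetrically. For the analysis we may therefore take $\sigma_{uv}=t_{|u-v|}$.

Apply (A.2) to each $R\times R$ with $|R|=r\le5k$, taking $x=3r\log p$. Here $(r^2+x)/n\le5r\epsilon^2\le25$. With probability at least $1-1/p$, all these sets satisfy

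$$\|(S'-\Sigma-I_p)_{R\times R}\|_F^2\le C|R|\epsilon^2 .$$

The increasing ordering of $V$ separates only pairs with $|u-v|>k$. On this event it has $\Psi\le C\epsilon^2$, and so does the chosen $\phi$. Off the event we use $\sum_{u,v\in R}\sigma_{uv}^2\le|R|$ and $1/p\le\epsilon^2$. As $V$ is independent of $S'$, the triangle inequality yields, for $R\subset V$ with $|R|\le5k$,

$$\mathrm E\Big[\sum_{u,v\in R}\sigma_{uv}^2\,I(u,v\text{ separated})\ \Big|\ V\Big]\le C|R|\epsilon^2.\tag{A.3}$$

*Step 2: a given column.* Fix $i$. Reversing the order if necessary, assume $i\le(p+1)/2$. Intersect each of $[i-k,i-1]$ and $[i+1,i+k]$ with the intervals $[2^l,2^{l+1})$, $l\ge0$, and call the nonempty intersections *pieces*. Every piece $J$ has $|J|\le\min(k,\min J)$. At most four pieces have $2^l\ge k$, so

$$\sum_J\sqrt{|J|}\le C\sqrt k.\tag{A.4}$$

We claim that for each piece $J$, with probability at least $2^{-6k-1}$, a run outputs a set $W_J$ with

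$$W_J\subset J,\qquad\sum_{x\in J\setminus W_J}\sigma_{xi}^2\le C\epsilon^2.\tag{A.5}$$

Put $m=|J|$. For $x,x'\in J$, let $y(x,x')=i$ if $J$ lies to the left of $i$, and $y(x,x')=x+x'-i$ otherwise. In both cases $y(x,x')$ exceeds $x$ and $x'$, and its distances to them are $|x-i|$ and $|x'-i|$ in some order. The values of $y$ form an interval $Y$ of at most $2m-1$ points. Let

$$R=\{u-j:\ u\in J\cup Y,\ 0\le j<m\},\qquad p'=p-m+1.$$

Then $|R|\le5m$. Also $R\subset[1,p']$, because $\min J\ge m$ and $i+2k\le p'$. For $0\le j<m$, consider the event

$$E_j=\{R+j\subset V\subset[1+j,\,p'+j]\}.$$

It has probability $2^{-|R|-m+1}\ge2^{-6k}$, and it implies $J\cup Y\subset V$. By the Toeplitz property, the run given $E_j$ is distributed as the translate by $j$ of the run given $E_0$.

Let $Q=m^{-1}\sum_{j=0}^{m-1}\Pr(\,\cdot\mid E_j)$, so that $\Pr\ge2^{-6k}Q$. For $u<v$ in $J\cup Y$,

$$Q(u,v\text{ separated})=\frac1m\sum_{j=0}^{m-1}\Pr(u-j,\,v-j\text{ separated}\mid E_0)\le b_{v-u},$$

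where

$$b_h=\frac1m\sum_{z:\ z,\,z+h\in R}\Pr(z,\,z+h\text{ separated}\mid E_0).$$

By (A.3), $\sum_{h\ge1}t_h^2b_h\le C\epsilon^2$.

Let $x_0$ minimize $b_{|x-i|}$ over $x\in J$. If neither $x$ nor $x_0$ is separated from $y(x,x_0)$, then $x\in W(x_0)$. Therefore

$$Q(x\notin W(x_0))\le b_{|x-i|}+b_{|x_0-i|}\le2b_{|x-i|},$$

and

$$\mathrm E_Q\sum_{x\in J\setminus W(x_0)}\sigma_{xi}^2\le2\sum_{h\ge1}t_h^2b_h\le C\epsilon^2 .$$

By Markov's inequality, $W_J=J\cap W(x_0)$ satisfies (A.5) with $Q$-probability at least $1/2$. This proves the claim.

*Step 3: all columns.* Perform the number of runs required by Lemma 1 with $\theta=2^{-6k-1}$ and $\delta=p^{-5}$. Let $\mathcal L$ consist of all their outputs and all singletons. Then $\log|\mathcal L|\le C(k+\log p)$, and each member has at most $4k+1$ elements. There are at most $p^2$ pairs $(i,J)$. With probability at least $1-2p^{-3}$, the list contains a set satisfying (A.5) for each pair.

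Call $v\in\mathbb R^p$ *covered* if some family $\mathcal W\subset\mathcal L$ satisfies

$$\epsilon\sum_{W\in\mathcal W}\sqrt{|W|}+\sum_{x\notin\bigcup\mathcal W}|v_x|\le C_1\sqrt k\,\epsilon .$$

On the preceding event, column $i$ of $\Sigma$ is covered by $\{i\}$ and the sets $W_J$. This follows from (A.4), since the mass outside them is at most $C\epsilon\sum_J\sqrt{|J|}+2\sum_{h>k}|t_h|$.

The matrix $S$ is independent of $\mathcal L$. By (A.2), with probability at least $1-2p^{-3}$, the choice $\Gamma=\Sigma$ satisfies

$$\max_{i}\max_{W\in\mathcal L}\|(S-\Gamma)_{W\times\{i\}}\|_F\le C_2\epsilon.\tag{A.6}$$

Let $\hat\Sigma$ be any $\Gamma$ with $0\preceq\Gamma\preceq I_p$ that has covered columns and satisfies (A.6). Set $\hat\Sigma=0$ if there is none.

When both events hold, $\Sigma$ itself is feasible. Let $\mathcal W$ be the union of families covering column $i$ of $\hat\Sigma$ and of $\Sigma$. Then

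$$\sum_x|\hat\sigma_{xi}-\sigma_{xi}|\le2C_2\epsilon\sum_{W\in\mathcal W}\sqrt{|W|}+\sum_{x\notin\bigcup\mathcal W}(|\hat\sigma_{xi}|+|\sigma_{xi}|)\le C\sqrt k\,\epsilon .$$

In all cases $\|\hat\Sigma-\Sigma\|_1^2\le p\|\hat\Sigma-\Sigma\|_2^2\le p$. The exceptional events thus add at most $4p^{-2}\le\epsilon^2$ to the risk. ∎

**Proof of Theorem 3.** Now put $\epsilon^2=\log p/n$. A transitive permutation group is *minimally transitive* if no proper subgroup is transitive. By a theorem of Pyber, the symmetric group on $p$ points has at most $e^{Cp\log p}$ such subgroups; see Xia and Zheng (2026, Theorem 3.3). Every homogeneous matrix is invariant under one of them, and is determined by that group and its first column. Hence

$$\mathcal N=\{\Gamma\in\mathcal S:\ \|\Gamma\|_2\le3,\ \text{all entries lie in }p^{-1}\mathbb Z\}$$

satisfies $\log|\mathcal N|\le Cp\log p$. Rounding down the entries of $\Sigma+I_p$ gives $\Gamma_0\in\mathcal N$ with $\|\Gamma_0-\Sigma-I_p\|_F\le1$.

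A run chooses $\tilde\Gamma$ uniformly among the minimizers of $\|S'-\Gamma\|_F$ over $\mathcal N$, and outputs $\tilde\Gamma-I_p$. Put $\Delta=\tilde\Gamma-\Gamma_0$. Apply (A.1) to all $\Gamma-\Gamma_0$, $\Gamma\in\mathcal N$, with $x=\log(4|\mathcal N|)$. With probability at least $1/2$,

$$\|\Delta\|_F^2\le2\langle S'-\Gamma_0,\Delta\rangle\le C\big(\sqrt p\,\epsilon\|\Delta\|_F+p\epsilon^2\big)+2\|\Delta\|_F .$$

Since $p\epsilon^2\ge1$, this implies $\|\tilde\Gamma-I_p-\Sigma\|_F^2\le Cp\epsilon^2$. At least half of the columns then have Euclidean error at most $C_1\epsilon$.

The set $\mathcal N$ is closed under relabeling, so the law of $\tilde\Gamma$ is invariant under the symmetry group of $\Sigma$. By transitivity, the probability that column $j$ has error at most $C_1\epsilon$ does not depend on $j$. It is therefore at least $1/4$ for every $j$.

Apply Lemma 1 with $\theta=1/4$ and $\delta=p^{-4}$, and let $\mathcal L$ be the set of all columns of all outputs. Then $|\mathcal L|\le p^C$. With probability at least $1-2p^{-3}$, every column of $\Sigma$ lies within $C_1\epsilon$ of $\mathcal L$.

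We select from the list by pairwise comparisons, in the manner of Yatracos (1985). Let $\mathcal U$ be the set of unit vectors $(v-v')/\|v-v'\|_2$ with $v\ne v'$ in $\mathcal L$. By (A.1), with probability at least $1-2p^{-3}$, the choice $\Gamma=\Sigma$ satisfies

$$|u^T(S-\Gamma)e_j|\le C_2\epsilon\quad\text{for all }u\in\mathcal U\text{ and all }j.\tag{A.7}$$

Consider the matrices $\Gamma\in\mathcal S$ with $0\preceq\Gamma\preceq I_p$ that satisfy (A.7) and have all columns within $C_1\epsilon$ of $\mathcal L$. Let $\hat\Sigma$ minimize $\|\Gamma\|_1$ over this compact set, with $\hat\Sigma=0$ if it is empty.

When both events hold, $\Sigma$ is feasible. Let $v,v'\in\mathcal L$ lie within $C_1\epsilon$ of column $j$ of $\hat\Sigma$ and of $\Sigma$, respectively. Using the direction of $v-v'$ in (A.7) gives $\|v-v'\|_2\le2(C_1+C_2)\epsilon$. So $z=(\hat\Sigma-\Sigma)e_j$ has $\|z\|_2\le C\epsilon$.

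The columns of a homogeneous matrix are rearrangements of each other. Thus $\|\hat\Sigma\|_1\le\|\Sigma\|_1$ implies $\|\hat\Sigma e_j\|_1\le\|\Sigma e_j\|_1$. Let $K$ consist of $j$ and the locations of the $k$ largest off-diagonal entries of $\Sigma e_j$ in magnitude. Then

$$\sum_{x\notin K}|\hat\sigma_{xj}|\le\|z_K\|_1+\sum_{x\notin K}|\sigma_{xj}|,$$

and hence

$$\|z\|_1\le2\sqrt{k+1}\,\|z\|_2+2\sum_{l>k}|\sigma_{[l]1}|.$$

The exceptional events again add at most $4p^{-2}$ to either risk. This proves (2.1) and (2.2). ∎

We turn to lower bounds. The *$k$-path* and the *$k$-cycle* join distinct points of $\{1,\dots,p\}$ whose ordinary or cyclic distance, respectively, is at most $k$. For an adjacency matrix $A$, let $A_\pi$ be its relabeling in which position $x$ receives the label $\pi(x)$.

**Lemma 2.** *Fix $0<\beta<1$ and $\tau>0$ with $\tau^2\le(1-\beta)/64$. Let $1\le k\le\min(p^\beta,n/\log p)$ and $a=\tau\sqrt{\log p/(nk)}$. If $A$ is the adjacency matrix of the $k$-path or the $k$-cycle, then for large $p$ and every $1\le w\le\infty$,*

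$$\inf_{\hat\Sigma}\max_\pi\mathrm E\|\hat\Sigma-(I_p+aA_\pi)\|_w^2\ge\frac{a^2k^2}{32}=\frac{\tau^2}{32}\cdot\frac{k\log p}n .$$

**Proof.** Let $P_\pi$ and $P_0$ be the laws of the sample under $I_p+aA_\pi$ and $I_p$. Since $\|aA\|_2\le2ka\le1/2$,

$$\mathrm{KL}(P_\pi,P_0)\le\frac n2a^2\|A\|_F^2\le\tau^2p\log p.$$

Fix $\pi'$. We count the $\pi$ with $\|A_\pi-A_{\pi'}\|_2\le k/2$. Take $\lfloor p/(k+1)\rfloor$ disjoint blocks of $k+1$ consecutive positions. The labels that $\pi$ assigns to a block form a clique of $A_\pi$. Testing $A_\pi-A_{\pi'}$ on the indicator of this clique shows that its average internal degree in $A_{\pi'}$ is at least $k/2$. So we can mark in each block one center and $\lceil k/2\rceil$ followers, whose labels are adjacent in $A_{\pi'}$ to that of the center.

There are at most $3^p$ markings and at least $p/8$ followers. Given its center's label, a follower has at most $2k$ possible labels. As $p!\ge(p/e)^p$, the fraction of such $\pi$ is at most

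$$(3e)^p(2k/p)^{p/8}\le\gamma:=\exp\{-(1-\beta)p\log p/16\}.$$

For symmetric matrices $\|\cdot\|_2\le\|\cdot\|_w$. Consequently any fixed matrix lies within $\ell_w$ distance $ak/4$ of $I_p+aA_\pi$ for at most a fraction $\gamma$ of the $\pi$. For uniform $\pi$, Fano's inequality bounds the probability that an estimator has error at most $ak/4$ by

$$\frac{\tau^2p\log p+\log2}{\log(1/\gamma)}\le\frac12 .$$

The lemma follows. ∎

**Proof of Theorem 1.** For the upper bounds in (1.2), take

$$k=\Big\lceil\frac{\log(n/\log p)}{2\log(1/\eta)}\Big\rceil,\qquad\Lambda=\rho+\frac{2M}{1-\eta}.$$

Then $k\le C\log p$, $k\log p/n\to0$, and $\sum_{h>k}M\eta^h\le\Lambda\sqrt{\log p/n}$. Theorems 2 and 3 both give risk at most $Ck\log p/n$. The same holds under every $\ell_w$ norm, since $\|\cdot\|_w\le\|\cdot\|_1$ for symmetric matrices. The upper bounds in (1.3) follow from (1.1) and $\Pi(\mathcal A_\eta)\subset\mathcal B_{\sqrt\eta}$.

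For the lower bounds, take

$$k=\Big\lfloor\frac{\log(n/\log p)}{8\max\{1,\log(1/\eta)\}}\Big\rfloor.\tag{A.8}$$

Then $2^k\le p^{1/8}$, $k\sqrt{\log p/n}\to0$, and eventually $\rho\sqrt{\log p/n}\le M\eta^{2k}$. Suppose $0\le a\le\sqrt{\log p/n}$ and $A$ is an adjacency matrix with degrees at most $2k$. Then $\rho(I_p+aA)$ is positive definite and belongs to $\mathcal B_\eta$. It also belongs to $\mathcal A_\eta$ if all edges have length at most $k$. Lemma 2, applied to the $k$-path and the $k$-cycle and rescaled by $\rho$, now gives the lower bounds in (1.2).

For (1.3), let $a^2=\log p/(16n)$ and let $A$ be the Toeplitz adjacency matrix with the lags (1.4). Its edges join $x$ to $p+1-y$, where $x,y\ge1$ and $x+y\in\{2,4,\dots,2^k\}$. It has three properties:

1. Its maximum degree is $k$, attained at $x=1$.
2. It has $N\le2^{k+1}\le2p^{1/8}$ non-isolated vertices.
3. Every vertex set $R$ spans at most $|R|$ edges.

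For the third, charge an edge to $x$ if $x\ge y$, and to $p+1-y$ otherwise. An interval $(x,2x]$ contains just one power of two, so no vertex is charged twice.

The star joining $1$ to $2,\dots,k+1$ has the same three properties. The following mixture argument, of the type used by Cai and Zhou (2012), therefore covers both spaces in (1.3).

Let $P_\pi$ and $P_0$ be the laws of the sample under $\rho(I_p+aA_\pi)$ and $\rho I_p$. Gaussian integration gives

$$\int\frac{dP_\pi\,dP_{\pi'}}{dP_0}=\det(I_p-a^2A_\pi A_{\pi'})^{-n/2}=\exp\Big\{\frac n2\sum_{l\ge1}\frac{a^{2l}}l\operatorname{tr}\big[(A_\pi A_{\pi'})^l\big]\Big\}.$$

Let $R$ be the set of labels that are non-isolated in both graphs, and let $B,B'$ be the restrictions of $A_\pi,A_{\pi'}$ to $R$. The trace counts closed walks that alternate between the two graphs, and these stay in $R$. By properties 1 and 3,

$$\operatorname{tr}\big[(A_\pi A_{\pi'})^l\big]=\operatorname{tr}\big[(BB')^l\big]\le\|B\|_F\|B'\|_F\,k^{2l-2}\le2|R|\,k^{2l-2}.$$

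Since $ak\to0$, the integral is at most $\exp(2na^2|R|)=p^{|R|/8}$.

For independent uniform $\pi,\pi'$ we have $\Pr(|R|\ge r)\le\binom Nr(N/p)^r$. The uniform mixture $\bar P$ of the $P_\pi$ thus satisfies

$$1+\chi^2(\bar P,P_0)\le\sum_{r\ge0}\binom Nr\big(Np^{-7/8}\big)^r\le\exp(N^2p^{-7/8})\to1 .$$

Every alternative lies at $\ell_1$ distance $\rho ak$ from $\rho I_p$. Le Cam's lemma gives minimax risk at least $ca^2k^2$, which is the rate in (1.3). ∎

**Proof of Corollary 1.** (a) The right side of (2.3) equals $k_*\log p/n$. For $q>0$ we have $(c_{n,p}/k_*)^{1/q}=\sqrt{\log p/(nk_*)}$. With $k=\lceil k_*\rceil$, the tail sum in (2.2) is at most $\frac q{1-q}\sqrt{k_*\log p/n}$, and it vanishes when $q=0$. This gives the upper bound.

For the lower bound, apply Lemma 2 to the $k$-cycle with $k=\lfloor k_*/2\rfloor\ge k_*/4$ and a small $\tau\le1/(2\rho)$. Each column of $\rho(I_p+aA_\pi)$ has $2k\le k_*$ nonzero off-diagonal entries, of size $\rho a\le\sqrt{\log p/(nk_*)}$. The spectral norm is at most $2\rho$. These matrices therefore belong to the space in (2.3).

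(b) Take $k=\lceil\min\{n^{1/(2\alpha+2)},(n/\log p)^{1/(2\alpha+1)}\}\rceil$. Then $k^{-2\alpha-1}\le(k+\log p)/n$, so Theorem 2 applies with $\Lambda=\rho+2M(1+1/\alpha)$ and gives the upper bound. For the lower bound, apply Lemma 2 to the $k$-path with $k=\lfloor(n/\log p)^{1/(2\alpha+1)}\rfloor$, $\beta=1/(2\alpha+1)$ and a small $\tau\le M/\rho$. These choices ensure $\rho a\le Mk^{-\alpha-1}$. ∎

**Proof of Theorem 4.** Take $k$ from (A.8) and $a=\frac18\sqrt{\log p/n}$. Let $A$ be the $k$-path for the first space and the $k$-cycle for the second. Let $\pi(2j-1)=j$ and $\pi(2j)=p+1-j$, and put $\Sigma=\rho(I_p+aA_\pi)$. After rescaling the data we may take $\rho=1$.

Let $K$ be the set of multiples of $k$ in $[p/8,p/4]$, so that $|K|\ge p/(9k)$. For $j\in K$, call the entries $(p+1-j-l,\,j)$, $0\le l<k/2$, *marked*. All marked entries equal $a$, and they lie on distinct diagonals with indices in $[p/3,4p/5]$. Fix $j_0\in K$. We show that two events have probability tending to one:

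1. Every marked entry of column $j_0$ has $|\sigma^*_{ij_0}|<2a$.
2. Every diagonal with index in $[p/3,4p/5]$ has at least $\sqrt p$ entries with $\sigma_{uv}=0$ and $|\sigma^*_{uv}|\ge2a$.

By (A.1), the first fails with probability at most $2kp^{-c}$.

For the second, adjacent labels satisfy $|u-v|\le k$ or $|u+v-p-1|\le k$, except on at most $k^2$ edges that wrap around the cycle. Each of these diagonals thus has at least $p/6$ zero entries above the main diagonal. Every variable occurs in at most two of them and has at most $2k$ neighbors. We can therefore greedily choose at least $cp/k$ of these entries so that all their variables are distinct and mutually independent.

For a chosen entry, given the observations of variable $u$, $\sigma^*_{uv}$ is $N(0,\sigma^*_{uu}/n)$. Since $\Pr(\sigma^*_{uu}\ge1/2)\ge1/2$,

$$\Pr(|\sigma^*_{uv}|\ge2a)\ge\tfrac12\Pr\big(|N(0,1)|\ge\sqrt{(\log p)/8}\big)\ge p^{-1/4}$$

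for large $p$. Chernoff's inequality and a union bound over diagonals establish the second event.

Suppose both events hold and $\|\hat\Sigma^{D,\lambda}-\Sigma\|_1<ak/2$. Then a marked entry is retained in every column $j\in K$. Column $j_0$ forces $\lambda<2a$, and $D$ must contain at least $|K|$ indices in $[p/3,4p/5]$. The estimator therefore retains at least $|K|\sqrt p$ entries of size at least $2a$ whose true value is zero. Some column contains at least $\sqrt p/(9k)>k$ of them, a contradiction. Hence $\inf_{D,\lambda}\|\hat\Sigma^{D,\lambda}-\Sigma\|_1\ge ak/2$ with probability tending to one. ∎

## References

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* **34**, 157-177.

Berenfeld, C., Carpentier, A. and Verzelen, N. (2024). Seriation of Toeplitz and latent position matrices: optimal rates and computational trade-offs. Preprint.

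Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225-234.

Cai, L., Chan, S. M. and Chan, S. O. (2006). Random separation: a new method for solving fixed-cardinality optimization problems. *Lecture Notes in Comput. Sci.* **4169**, 239-250.

Cai, T., Ren, Z. and Zhou, H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156**, 101-143.

Cai, T. and Zhou, H. (2012). Minimax estimation of large covariance matrices under $\ell_1$-norm (with discussion). *Statist. Sinica* **22**, 1319-1378.

Issartel, Y., Giraud, C. and Verzelen, N. (2024). Minimax optimal seriation in polynomial time. arXiv:2405.08747.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Shah, P. and Chandrasekaran, V. (2012). Group symmetry and covariance regularization. *Electron. J. Statist.* **6**, 1600-1640.

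Sun, T. and Zhang, C.-H. (2012). Comment on Cai and Zhou (2012). *Statist. Sinica* **22**.

Wagaman, A. S. and Levina, E. (2009). Discovering sparse covariance structures with the Isomap. *J. Comput. Graph. Statist.* **18**, 551-572.

Xia, B. and Zheng, S. (2026). Asymptotic enumeration of minimally transitive permutation groups. arXiv:2608.25792.

Xue, L. and Zou, H. (2012). Comment on Cai and Zhou (2012). *Statist. Sinica* **22**.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768-774.
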